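# Curvature and Topology Limit Mean-Field Inference for Bayesian Envelope Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field variational inference understates the uncertainty in a Bayesian envelope model by an amount that depends on how the nuisance parameters are written. We ask how small this loss can be made by any smooth parameterization fixed in advance. We determine its minimax order for every number $r$ of responses, envelope dimension $0<u<r$, and number $p$ of predictors. The loss can be removed if and only if $r=2$. It can be kept bounded over all envelopes if and only if $u\in\{1,r-1\}$ or $(r,u,p)$ is $(4,2,\text{even})$, $(5,2,1)$ or $(6,2,2)$. In every other case, each parameterization produces credible intervals whose limiting coverage is arbitrarily close to zero. The lower bounds come from curvature and characteristic classes on the Grassmann manifold. A data-dependent rotation of the responses avoids both obstructions and makes the approximation asymptotically exact.

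**Keywords:** Bayesian envelope models, Variational inference, Parameter orthogonality, Characteristic classes

## 1 Introduction

The envelope model of Cook et al. (2010) improves multivariate regression by confining the coefficients to a reducing subspace of the error covariance. Bayesian versions were developed by Khare et al. (2017) and Chakraborty and Su (2024). The latter use the Euclidean coordinates of Cook et al. (2016), in which the subspace is described by an unconstrained matrix $A$.

Kim, Lee and Park (2026) replaced sampling by coordinate-ascent Laplace variational inference (CALVI). Their main device is an $A$-dependent change of the nuisance parameters, which makes the updates inexpensive. They proved that a single Laplace update is asymptotically accurate. They also observed that the variational marginals are too narrow in the first $u$ rows of the coefficient matrix, and suggested that another parameterization might help.

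Changing the nuisance parameters leaves the posterior intact but changes the mean-field family. We therefore ask: *how well can the best parameterization do?*

Variational Bernstein–von Mises theorems describe the loss in given coordinates (Wang and Blei, 2019; Zhang and Yang, 2024), as does the bias analysis of Plummer (2026). Choi and Jeong (2026) prove uniform accuracy of Laplace updates in another model, which does not address the error from factorization. Classical theory shows that an integrability condition usually prevents exact orthogonality between a vector parameter and its nuisance parameters (Amari, 1985; Cox and Reid, 1987). That condition does not say how large the resulting loss must be. In related geometric work, Bindoff (2026) finds a flat connection in hierarchical models, and David (2026) proves approximation gaps for Gaussians transported along Fisher geodesics. We know of no earlier minimax result over parameterizations of an envelope model.

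We find two obstructions, governed by the two largest singular values of $A$. Curvature forces a loss of order $\min\{\sigma_1(A)^2,1\}$ whenever $r\ge3$. Topology forces a loss of order $\sigma_2(A)^2$, except in the dimensions listed in the abstract. Both worst-case bounds allow arbitrary nonlinear mixing of the nuisance parameters, and both are sharp up to constants. The second is analogous to the obstruction to global gauge fixing in Singer (1978).

Sections 2 and 3 review the model and the variational limit. Section 4 examines the existing parameterizations and gives a data-dependent remedy. Section 5 states the minimax theorem, Section 6 gives a numerical illustration, and Section 7 concludes. Proofs are in the Supplementary Material.

## 2 Review of the response envelope model

Fix $1\le u<r$ and $p\ge1$, and put $v=r-u$. We observe $n$ independent copies of $(X,Y)$, where
$$
Y\mid X\sim\mathcal N_r(\mu+\beta X,\Sigma),\qquad \beta=\Gamma\eta,\qquad \Sigma=\Gamma\Omega\Gamma^\top+\Gamma_0\Omega_0\Gamma_0^\top .
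$$
The predictor has a fixed law with mean zero and covariance $\Sigma_X\succ0$. The matrices $\Gamma$ and $\Gamma_0$ are orthonormal bases of a $u$-dimensional subspace $\mathcal S$ and of $\mathcal S^\perp$.

Write $\theta=(\mathcal S,\mu,\beta,\Sigma)$ and $z=(\mu,\eta,\Omega,\Omega_0)$, and let $N$ be the dimension of $z$. We call $\theta$ *minimal* if $\mathcal S$ is the smallest reducing subspace of $\Sigma$ containing $\operatorname{span}(\beta)$, so that $u$ is the true envelope dimension.

For $A\in\mathbb R^{v\times u}$, let
$$
C_A=\begin{pmatrix}I_u\\A\end{pmatrix},\quad D_A=\begin{pmatrix}-A^\top\\I_v\end{pmatrix},\quad J=I_u+A^\top A,\quad J_0=I_v+AA^\top .
$$
Cook et al. (2016) take $\Gamma=C_AJ^{-1/2}$ and $\Gamma_0=D_AJ_0^{-1/2}$, which makes $(A,z)$ a coordinate system. We assume that the prior has a positive continuous density in these coordinates and gives a proper posterior after one observation. The priors in Kim et al. (2026) satisfy this condition.

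**Definition 1.** A *parameterization* is a $C^2$ map $\xi=\varphi(A,z)\in\mathbb R^N$ such that, for each $A$, the map $z\mapsto\varphi(A,z)$ is injective with nonsingular Jacobian. A *basis parameterization* has the form
$$
\xi=(\mu,\ F^\top\beta,\ F^\top\Sigma F,\ F_0^\top\Sigma F_0),\tag{1}
$$
where $F(A)$ and $F_0(A)$ are $C^2$ bases of $\mathcal S$ and $\mathcal S^\perp$.

Basis parameterizations preserve the normal and inverse-Wishart full conditionals. The choice $(F,F_0)=(\Gamma,\Gamma_0)$ gives the *orthonormal* parameterization $\xi=z$. The choice $(C_A,D_A)$ gives the *affine* parameterization of Kim et al. (2026), apart from their centering of the intercept.

## 3 Review of the mean-field limit

The mean-field family for $\varphi$ consists of all products $q(A)q(\xi)$. We also allow $q(\xi)$ to be factorized further into fixed blocks. Let $q_n$ be a member whose divergence $\mathrm{KL}(q_n\,\|\,\text{posterior})$ is within $o_P(1)$ of the infimum.

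Along a curve of parameters, put $\Delta=\Gamma_0^\top\dot\Gamma$. Differentiating $\beta=\Gamma\eta$ and $\Sigma\Gamma=\Gamma\Omega$ gives
$$
\Gamma_0^\top\dot\beta=\Delta\eta,\qquad \Gamma_0^\top\dot\Sigma\Gamma=\Delta\Omega-\Omega_0\Delta .
$$
The Fisher information of the curve therefore equals $\mathcal H(\Delta)+\mathcal E$, where
$$
\begin{aligned}
\mathcal H(\Delta)&=\|\Omega_0^{-1/2}\Delta\eta\Sigma_X^{1/2}\|_F^2+\|\Omega_0^{-1/2}(\Delta\Omega-\Omega_0\Delta)\Omega^{-1/2}\|_F^2,\\
\mathcal E&=\dot\mu^\top\Sigma^{-1}\dot\mu+\|\Omega^{-1/2}\Gamma^\top\dot\beta\Sigma_X^{1/2}\|_F^2\\
&\quad+\tfrac12\|\Omega^{-1/2}\Gamma^\top\dot\Sigma\Gamma\Omega^{-1/2}\|_F^2+\tfrac12\|\Omega_0^{-1/2}\Gamma_0^\top\dot\Sigma\Gamma_0\Omega_0^{-1/2}\|_F^2 .
\end{aligned}\tag{2}
$$

Let $\mathcal I$ be the information matrix in the coordinates $(A,\xi)$. For any $\dot A$, one can choose $\dot\xi$ so that $\mathcal E=0$. Hence $\mathcal H$ is the quadratic form of the Schur complement $\mathcal I_{AA\cdot\xi}$. Let $\mathcal E_\varphi(\Delta)$ denote the value of $\mathcal E$ when $\dot\xi=0$. Then $\mathcal H+\mathcal E_\varphi$ is the quadratic form of $\mathcal I_{AA}$.

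When $\mathcal H$ is positive definite, define the *variance ratio*
$$
K_\varphi(\theta)=\lambda_{\max}\big(\mathcal I_{AA\cdot\xi}^{-1}\mathcal I_{AA}\big)=1+\max_{\Delta\ne0}\frac{\mathcal E_\varphi(\Delta)}{\mathcal H(\Delta)} .\tag{3}
$$
This is the largest factor by which the approximation understates the asymptotic variance of a function of the envelope. Its reciprocal is a large-sample, single-block version of the uncertainty quantification fraction of Goplerud et al. (2025).

The following proposition specializes the variational Bernstein–von Mises principle. We include a proof because Definition 1 places no growth conditions on $\varphi$.

**Proposition 1.** Let the true parameter $\theta$ be minimal. For every $W\neq0$, the equal-tailed $1-\alpha$ credible interval for $\operatorname{tr}(W^\top A)$ under $q_n$ has a limiting coverage probability. The minimum of these limits is
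$$
2\Phi\Big(\Phi^{-1}(1-\alpha/2)\big/\sqrt{K_\varphi(\theta)}\Big)-1 .
$$
If $\operatorname{rank}\beta=u$, this value is also the limiting coverage for a linear contrast of $\beta$.

## 4 Variance loss in the response envelope model

Fix $b>0$ and two disjoint compact intervals in $(0,\infty)$ with nonempty interiors. Let $\mathcal Z$ consist of all $z$ such that $\|\mu\|,\|\eta\|_F\le b$, the eigenvalues of $\Omega$ lie in the first interval, and those of $\Omega_0$ lie in the second. Membership in $\mathcal Z$ does not depend on the orthonormal bases used.

From now on, constants in $\lesssim$ and $\asymp$ depend only on $r,u,p,\Sigma_X$ and $\mathcal Z$. Separation of the two spectra gives
$$
\mathcal H(\Delta)\asymp\|\Delta\|_F^2\qquad(z\in\mathcal Z).\tag{4}
$$
Thus the information about the envelope is uniformly nondegenerate on this class.

### 4.1 The two existing parameterizations

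Let $\sigma_1\ge\sigma_2$ be the two largest singular values of $A$, with $\sigma_2=0$ if $\min(u,v)=1$.

**Proposition 2.** For every $A$ and every $z\in\mathcal Z$,
$$
K_{\rm aff}-1\asymp\sigma_1^2,\qquad K_{\rm orth}-1\lesssim\min(\sigma_1^2,1)+\sigma_2^2 .
$$
If $r=2$, then $K_{\rm orth}=1$.

The inexpensive affine updates therefore have a statistical cost. One large singular value makes the affine loss large, whereas the orthonormal loss needs two.

### 4.2 Reparameterization by a pilot rotation

Both losses vanish at $A=0$, and a pilot estimate can move the true parameter close to that point. Data-dependent transformations have been used to improve variational inference by Tan (2021) and Chen and Liu (2025). Here a rotation of the responses is enough.

**Proposition 3.** Let $\theta$ be minimal. Let $O_n$ be an orthogonal matrix whose first $u$ columns span a consistent estimator of $\mathcal S$. Keep the posterior unchanged, and form the mean-field family from the affine parameterization of the model for $O_n^\top Y$, with separate factors for $A$ and the four blocks in (1). Then the total variation distance between $q_n$ and the posterior tends to zero in probability.

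## 5 Theoretical limits of a fixed parameterization

For $0\le R_2\le R_1<\infty$, define
$$
\Theta(R_1,R_2)=\{\theta:\ \sigma_1(A)\le R_1,\ \sigma_2(A)\le R_2,\ z\in\mathcal Z\},
$$
$$
\mathcal M(R_1,R_2)=\inf_\varphi\ \sup_{\theta\in\Theta(R_1,R_2)}\{K_\varphi(\theta)-1\}.
$$
The infimum runs over all parameterizations in Definition 1, including those designed for the given $R_1$, $R_2$ and $\mathcal Z$. Call $(r,u,p)$ *exceptional* if it is
$$
(4,2,p)\ \text{with }p\text{ even},\qquad(5,2,1),\qquad\text{or}\qquad(6,2,2).
$$

**Theorem 1.** The following statements hold uniformly in $R_1$ and $R_2$.

(a) If $r=2$, then $\mathcal M(R_1,R_2)=0$.

(b) If $r\ge3$, and either $\min(u,v)=1$ or $(r,u,p)$ is exceptional, then
$$
\mathcal M(R_1,R_2)\asymp\min(R_1^2,1).
$$
Moreover, a single parameterization has $K_\varphi$ bounded over all $A$ and all $z\in\mathcal Z$.

(c) In every other case,
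$$
\mathcal M(R_1,R_2)\asymp\min(R_1^2,1)+R_2^2 .
$$

By Proposition 2, the orthonormal parameterization has minimax order whenever the dimensions are not exceptional.

For each $A$, the minimal parameters are dense in $\mathcal Z$, since $(\eta,\Omega\eta,\dots,\Omega^{u-1}\eta)$ has rank $u$ generically. Continuity of $K_\varphi$ and Proposition 1 then give the following consequence.

**Corollary 1.** Consider the infimum of the limiting coverage in Proposition 1 over all contrasts and all minimal parameters with $z\in\mathcal Z$. Some parameterization makes it equal to $1-\alpha$ if and only if $r=2$. Some parameterization makes it positive if and only if $u\in\{1,r-1\}$ or $(r,u,p)$ is exceptional.

To see the source of part (c), suppose two singular values of $A$ are near a large number $R$. Then certain widely separated matrices describe subspaces at distance $O(1/R)$. If $K_\varphi$ were much smaller than $R^2$, the nuisance coordinates attached to those matrices would nearly agree. They could then be joined into one continuous coordinate system on the closure of the chart in the oriented Grassmannian. Characteristic classes rule this out except in the listed dimensions. Section S3 gives the proof.

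The exceptional cases require transformations outside the class (1). Within that class there are no exceptions, and a rotation of the response axes can make the loss arbitrarily large for any given regression problem.

**Theorem 2.** Suppose $u,v\ge2$ and $\theta$ is minimal. There is $c>0$, depending only on $\theta$ and $\Sigma_X$, with the following property. For every basis parameterization and every $R\ge4$, there is an orthogonal $O$ such that $(O\mathcal S,O\mu,O\beta,O\Sigma O^\top)$ satisfies
$$
\sigma_1(A)=\sigma_2(A)=R\qquad\text{and}\qquad K_\varphi\ge cR^2 .
$$

## 6 Numerical illustration

A closed-form example shows why the affine parameterization affects the leading rows of $\beta$. Take $u=1$, $\Omega=\omega$ and $\Omega_0=\omega_0I_v$, and put
$$
a=\|A\|,\qquad s=\eta\Sigma_X\eta^\top,\qquad h=\frac{s}{\omega_0}+\frac{(\omega-\omega_0)^2}{\omega\omega_0},\qquad \lambda_j=\frac{a^2\eta_j^2}{h\,\omega\,(\Sigma_X^{-1})_{jj}} .
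$$
Section S2 shows that the variances of the Gaussian limits satisfy
$$
K_{\rm aff}=1+\frac{a^2(s/\omega+4)}{h},\qquad
\frac{\text{mean-field variance of }\beta_{1j}}{\text{posterior variance of }\beta_{1j}}=\frac{1+4\lambda_j/K_{\rm aff}}{1+\lambda_j}.\tag{5}
$$
When $\lambda_j>0$, the first-row marginal is too narrow exactly when $K_{\rm aff}>4$. For contrasts of the remaining rows that are orthogonal to $A$, the variance is understated only by the factor $1+a^2/h$.

Take $p=1$, $\Sigma_X=1$, $\eta=5$, $\omega=0.5$, $\omega_0=7.5$ and $a^2=6$. The last four values have the magnitudes used in the simulations of Kim et al. (2026). The formulas give the following limits.

| Contrast of $\beta$ | Posterior variance ÷ mean-field variance | Coverage of a 95% interval |
|---|---|---|
| Lower rows, orthogonal to $A$ | 1.37 | 91% |
| First row | 4.26 | 66% |
| Contrast in Proposition 1 | 20.8 | 33% |

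At these parameters $K_{\rm orth}=1$, so this loss is caused by the reparameterization.

## 7 Concluding remarks and discussion

We have determined the order of the smallest worst-case variance loss that a fixed smooth parameterization can achieve. Outside a short list of dimensions, none keeps the coverage of mean-field intervals away from zero. Proposition 3 gives a practical alternative: rotate the responses by a pilot estimate and retain the affine parameterization.

The results concern fixed dimensions and families in which the envelope has its own factor. They do not exclude methods that switch between charts or let the nuisance factor depend on $A$. The constant in the topological lower bound is not explicit, and its dependence on the dimensions remains open.

# Supplementary Material

Section S1 proves Propositions 1 and 3. Section S2 proves Proposition 2 and formula (5). Sections S3 and S4 prove Theorems 1 and 2.

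**Notation.** An unmarked norm is Euclidean or Frobenius. A path of subspaces has length $\int\|\Delta\|\,dt$. Bases along a path are *parallel* if $\Gamma^\top\dot\Gamma=0$ and $\Gamma_0^\top\dot\Gamma_0=0$. In parallel bases, (2) gives
$$
\mathcal E\asymp\|\dot z\|^2\qquad(z\in\mathcal Z).\tag{S1}
$$
A *level curve* is a curve of parameters on which $\xi$ is constant. By the implicit function theorem, a piecewise smooth path $A(t)$ and an initial parameter determine a unique level curve. It can be continued as long as $z$ stays in the compact set $\mathcal Z$.

## S1 Proofs of Propositions 1 and 3

**Lemma 1.** Let probability densities $\pi_n$ converge locally uniformly to the density of $\pi=\mathcal N(0,\mathcal I^{-1})$. Fix a partition of the coordinates into blocks, and put $q^*=\bigotimes_j\mathcal N(0,\mathcal I_{jj}^{-1})$. If product measures $q_n$ minimize $\mathrm{KL}(\cdot\|\pi_n)$ up to $o(1)$, then $q_n\Rightarrow q^*$ and $\mathrm{KL}(q_n\|\pi_n)\to\mathrm{KL}(q^*\|\pi)$.

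*Proof.* Compare $q_n$ with $q^*$ conditioned on a product of balls. Letting first $n$ and then the radii grow gives
$$
\limsup_n\mathrm{KL}(q_n\|\pi_n)\le\mathrm{KL}(q^*\|\pi).
$$
Scheffé's lemma gives $\pi_n\to\pi$ in total variation. The inequality $q_n(E)\log\{1/\pi_n(E)\}\le\mathrm{KL}(q_n\|\pi_n)+\log2$ then shows that $(q_n)$ is tight.

Any weak limit $q$ is a product measure. By joint lower semicontinuity, $\mathrm{KL}(q\|\pi)\le\mathrm{KL}(q^*\|\pi)$, so $q$ has finite second moments. If its mean is $m$, expanding the Gaussian densities gives
$$
\mathrm{KL}(q\|\pi)=\mathrm{KL}(q^*\|\pi)+\tfrac12m^\top\mathcal Im+\sum_j\mathrm{KL}\big(q_j\,\|\,\mathcal N(m_j,\mathcal I_{jj}^{-1})\big).
$$
Hence $q=q^*$. Lower semicontinuity also gives convergence of the divergences. ∎

*Proof of Proposition 1.* If $\mathcal H(\Delta)=0$, then $\Delta\eta=0$ and $\Delta\Omega=\Omega_0\Delta$. Thus $\Delta\Omega^j\eta=0$ for all $j$, and minimality gives $\Delta=0$. The information is therefore nonsingular.

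Suppose $(\mu_k,\beta_k,\Sigma_k)$ converges to the true value within the model. Every limit point of $\mathcal S_k$ reduces $\Sigma$ and contains $\operatorname{span}(\beta)$, so it equals $\mathcal S$. Hence the coordinates $\vartheta_k=(A_k,\xi_k)$ converge to the true $\vartheta$. It follows that the least squares estimators of $(\mu,\beta,\Sigma)$ provide uniformly consistent tests against the complement of any neighborhood of $\vartheta$.

The Bernstein–von Mises theorem (van der Vaart, 1998, Theorem 10.1) now applies, after conditioning on the first observation if the prior is improper. For an efficient centering $\hat\vartheta_n$, the posterior law of $\sqrt n(\vartheta-\hat\vartheta_n)$ converges in total variation to $\mathcal N(0,\mathcal I^{-1})$, in probability.

The log-likelihood is affine in the sample first and second moments, with coefficients that are $C^2$ in $\vartheta$. Taylor expansion and continuity of the prior therefore give locally uniform convergence of the rescaled posterior density. Its normalizing constant is identified by the total variation limit.

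Apply Lemma 1 along almost surely convergent subsequences. With $w=\operatorname{vec}W$, the interval has endpoints
$$
w^\top\operatorname{vec}\hat A_n\pm\Phi^{-1}(1-\alpha/2)\sqrt{w^\top\mathcal I_{AA}^{-1}w/n}+o_P(n^{-1/2}).
$$
Its center is asymptotically normal with variance $w^\top\mathcal I_{AA\cdot\xi}^{-1}w/n$. Maximizing the ratio of the two variances gives (3).

Finally, hold $\Gamma_0$ at its true value. The contrast $\operatorname{tr}(W_0^\top\Gamma_0^\top\beta)$ has differential $\operatorname{tr}(W_0^\top\Delta\eta)$. If $\operatorname{rank}\eta=u$, every linear functional of $\Delta$ has this form, and the delta method gives the last assertion. ∎

*Proof of Proposition 3.* At $A=0$, formula (S2) below has $B=B_0=0$ for the affine parameterization. By (2), the information is then block diagonal in the five factors.

Pass to a subsequence along which the pilot, the centering, the optimization error and the rescaled posterior density all converge almost surely, and fix such an outcome. Every further subsequence has a subsequence on which $O_n$ converges. In the limiting rotated coordinates, the true value of $A$ is zero. The coordinate changes converge in $C^1$ near the true parameter, so the rescaled posterior densities converge locally uniformly to a product Gaussian density. Lemma 1 shows that the divergence tends to zero. Pinsker's inequality completes the proof. ∎

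## S2 Proofs of Proposition 2 and formula (5)

For a basis parameterization, write $F=\Gamma T$ and $F_0=\Gamma_0T_0$. Put $B=\Gamma^\top\dot FT^{-1}$ and $B_0=\Gamma_0^\top\dot F_0T_0^{-1}$. Differentiating (1) along a level curve gives $\dot\mu=0$ and
$$
\Gamma^\top\dot\beta=-B^\top\eta,\qquad \Gamma^\top\dot\Sigma\Gamma=-(B^\top\Omega+\Omega B),\qquad \Gamma_0^\top\dot\Sigma\Gamma_0=-(B_0^\top\Omega_0+\Omega_0B_0).\tag{S2}
$$
In particular, $\mathcal E_\varphi\lesssim\|B\|^2+\|B_0\|^2$ on $\mathcal Z$.

*Affine bases.* Here $\Delta=J_0^{-1/2}\dot AJ^{-1/2}$. Since $J^{-1/2}A^\top=A^\top J_0^{-1/2}$, we obtain
$$
B=A^\top\Delta,\qquad B_0=A\Delta^\top .
$$
Thus $\mathcal E_{\rm aff}\lesssim\sigma_1^2\|\Delta\|^2$. Taking a trace in the third term of $\mathcal E$ gives $\mathcal E_{\rm aff}\ge(2/u)\{\operatorname{tr}(A^\top\Delta)\}^2$. The choice $\Delta=A$ and (4) give the matching lower bound.

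*Orthonormal bases.* Now $B$ is skew-symmetric. The top block of $\dot\Gamma=\Gamma B+\Gamma_0\Delta$ is the derivative of $J^{-1/2}$ and is therefore symmetric. Hence
$$
J^{-1/2}B+BJ^{-1/2}=A^\top J_0^{-1/2}\Delta-\Delta^\top J_0^{-1/2}A .
$$
The right side has norm at most $2\min(\sigma_1,1)\|\Delta\|$. In an eigenbasis of $J$, the diagonal of $B$ vanishes. The left side multiplies each off-diagonal entry by a sum of two eigenvalues of $J^{-1/2}$ with distinct indices, and this sum is at least $(1+\sigma_2^2)^{-1/2}$. Therefore
$$
\|B\|^2\le4\min(\sigma_1^2,1)(1+\sigma_2^2)\|\Delta\|^2 .
$$
The bottom block of $\dot\Gamma_0$ gives the same bound for $B_0$. If $r=2$, both matrices vanish. This proves Proposition 2. ∎

In the setting of Section 6, equations (2) and (S2) give
$$
\mathcal H=h\|\Delta\|^2,\qquad \mathcal E_{\rm aff}=(s/\omega+3)(A^\top\Delta)^2+a^2\|\Delta\|^2,\qquad \mathcal E_{\rm orth}=0 .
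$$
These identities yield $K_{\rm aff}$ and the ratio for contrasts orthogonal to $A$. With $\tilde\eta=C_A^\top\beta$, we have $\beta_{1j}=\tilde\eta_j/(1+a^2)$, so
$$
\sqrt{1+a^2}\,\dot\beta_{1j}=\frac{\dot{\tilde\eta}_j}{\sqrt{1+a^2}}-2\eta_jA^\top\Delta=(\Gamma^\top\dot\beta)_j-\eta_jA^\top\Delta .
$$
In the mean-field limit, the two terms of the middle expression are independent, with variances $\omega(\Sigma_X^{-1})_{jj}$ and $4\eta_j^2a^2/(hK_{\rm aff})$. In the posterior limit, the two terms on the right are independent, with variances $\omega(\Sigma_X^{-1})_{jj}$ and $\eta_j^2a^2/h$. This proves (5). ∎

## S3 Proof of Theorem 1

We state four lemmas, deduce the theorem, and then prove the lemmas.

**Lemma 2 (Curvature bound).** If $r\ge3$, then $\mathcal M(R,0)\gtrsim\min(R^2,1)$.

For the remaining lemmas, assume $u,v\ge2$. Let $G$ be the Grassmannian of oriented $u$-planes in $\mathbb R^r$, with path distance $d$. Let $G_+$ consist of the planes for which the top $u\times u$ block of an oriented basis has nonnegative determinant. This set is compact and semialgebraic, hence a finite polyhedron. Orienting $\mathcal S$ by $C_A$ identifies the $A$-chart with the part of $G_+$ where the determinant is positive.

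Choose $\omega$ and $\omega_0$ in the interiors of the two intervals defining $\mathcal Z$, and let $P$ be the projection onto $\mathcal S$. Represent the nuisance parameters by
$$
x=\big(\mu,\ \beta,\ \log\Sigma-(\log\omega)P-(\log\omega_0)(I_r-P)\big).
$$
For fixed $\mathcal S$, the vector $x$ ranges over the linear space
$$
V_{\mathcal S}=\mathbb R^r\oplus\mathcal S^{\oplus p}\oplus\operatorname{Sym}^2\mathcal S\oplus\operatorname{Sym}^2\mathcal S^\perp .
$$
These are subspaces of one fixed Euclidean space, and they form a vector bundle $V$ of rank $N$ over $G$. Fix $\delta>0$ such that $\|x\|\le\delta$ implies $z\in\mathcal Z$.

**Lemma 3 (Characteristic classes).** If $(r,u,p)$ is exceptional, then $V$ is smoothly trivial on a neighborhood of $G_+$. Otherwise, the restriction of $V$ to $G_+$ has a nonzero Stiefel–Whitney or rational Pontryagin class of positive degree.

**Lemma 4 (Short paths).** There is a constant $C_0$ such that, for every sufficiently small $\rho>0$, each $y\in G_+$ can be assigned a point $a(y)$ of the $A$-chart with the following properties.

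(i) $d(y,a(y))\le C_0\rho$.

(ii) If $d(y,y')\le2\rho$, then $a(y)$ and $a(y')$ are joined in the chart by a piecewise smooth path of length at most $C_0\rho$ on which $\sigma_1(A)\le C_0/\rho$.

A *fiber chart of radius $s$* over an open set $U\subset G_+$ is a continuous map
$$
f:\{(y,x):y\in U,\ x\in V_y,\ \|x\|\le s\}\to\mathbb R^N
$$
such that each $f_y=f(y,\cdot)$ is injective. Two fiber charts $f,g$ are *$(s,\epsilon)$-close* over a set if, at each point $y$ of that set, $g_y^{-1}\circ f_y$ is defined on the closed $s$-ball and moves no point by more than $\epsilon$.

**Lemma 5 (Gluing).** For each $m$ there is $\epsilon_0>0$ with the following property. Suppose $G_+$ is covered by open sets $U_1,\dots,U_m$, over each of which $V$ is trivial. Suppose these sets carry fiber charts of radius $1$ that are pairwise $(1/2,\epsilon_0)$-close on overlaps. Then all Stiefel–Whitney and rational Pontryagin classes of $V|_{G_+}$ of positive degree vanish.

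*Proof of Theorem 1.*

**Step 1: Upper bounds.** Proposition 2 gives (a), the upper bound in (c), and the upper bound in (b) when $\min(u,v)=1$.

In an exceptional case, take a smooth linear trivialization $\psi_y:V_y\to\mathbb R^N$ from Lemma 3, and set $\xi=\psi_y(x)$. This is a parameterization. By (3) and (4), its variance ratio extends continuously to the compact set $\{y\in G_+,\ z\in\mathcal Z\}$, so it is bounded. For $R_1\le1$, the affine parameterization supplies the bound of order $R_1^2$.

**Step 2: Motion along level curves.** Assume case (c), and fix $\varphi$. For large $R$, put
$$
\rho=C_0/R,\qquad \bar K=\sup_{\Theta(R,R)}K_\varphi,\qquad \epsilon=\rho\sqrt{\bar K}.
$$
Note that $\epsilon\ge\rho$. Consider a level curve with $\sigma_1(A)\le R$ and $\|x\|\le\delta$. In parallel bases, (S1) and (4) give
$$
\|\dot x\|^2\lesssim\|\Delta\|^2+\|\dot z\|^2\lesssim\mathcal H+\mathcal E_\varphi\le\bar K\mathcal H\lesssim\bar K\|\Delta\|^2 .
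$$
Now start a level curve at $\|x\|\le\delta/2$ above a path from Lemma 4. If $\epsilon$ is below a fixed constant, the curve cannot reach $\|x\|=\delta$. It therefore exists along the entire path and moves $x$ by $O(\epsilon)$.

**Step 3: Nearly compatible fiber charts.** Triangulate $G_+$ so finely that the open vertex stars of the barycentric subdivision have diameter at most $\rho$. Group these stars according to the dimension of the simplex whose barycenter is their vertex. The stars in each group are disjoint and contractible. Their unions give a cover by $m=uv+1$ open sets over which $V$ is trivial. The number $m$ does not depend on $\rho$.

For a star with vertex $y_0$, put $a=a(y_0)$, and let $\Pi_a$ be orthogonal projection onto $V_a$. Write $\varphi_a:V_a\to\mathbb R^N$ for the parameterization at $a$. For $y$ in the star, define
$$
f_y(x)=\varphi_a(\delta\Pi_ax),\qquad x\in V_y,\quad\|x\|\le1 .
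$$
Since $d(y,a)=O(\rho)$, the map $\Pi_a:V_y\to V_a$ is an isomorphism within $O(\rho)$ of the inclusion. Thus $f$ is a fiber chart.

Suppose $y$ also lies in a second star, with associated point $a'$ and fiber chart $f'$. The two vertices are within distance $2\rho$. For $\|x\|\le1/2$, Step 2 gives $x_1\in V_{a'}$ with
$$
\varphi_{a'}(x_1)=f_y(x),\qquad\|x_1-\delta x\|=O(\epsilon).
$$
Then $x'=\delta^{-1}(\Pi_{a'}|_{V_y})^{-1}x_1$ satisfies $f'_y(x')=f_y(x)$ and $\|x'-x\|=O(\epsilon)$. The fiber charts are therefore $(1/2,O(\epsilon))$-close, with constants independent of $\varphi$ and $R$.

**Step 4: Lower bounds.** If $\epsilon$ were sufficiently small, Lemma 5 would contradict Lemma 3. Hence $\epsilon\gtrsim1$, which means $\bar K\gtrsim R^2$. It follows that
$$
\mathcal M(R_1,R_2)\ge\mathcal M(R_2,R_2)\gtrsim R_2^2
$$
whenever $R_2$ exceeds a fixed constant. Below that constant, $R_2^2\lesssim\min(R_1^2,1)$. Lemma 2 now completes the lower bounds in (b) and (c). ∎

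### S3.1 Proof of Lemma 2

By monotonicity it suffices to consider small $R$. Assume $v\ge2$. For $0\le t\le2\pi$, let the last column of $A(t)$ be $R(\cos t,\sin t,0,\dots,0)^\top$, and let its other columns vanish. Put $\gamma=\arctan R$.

Only coordinates $u,u+1,u+2$ move. In these coordinates, $\mathcal S$ contains the vector $(\cos\gamma,\sin\gamma\cos t,\sin\gamma\sin t)$, so $\|\Delta\|=\sin\gamma\le R$. Its complement contains the orthonormal pair
$$
b_1=(-\sin\gamma,\cos\gamma\cos t,\cos\gamma\sin t),\qquad b_2=(0,-\sin t,\cos t).
$$
Since $b_2^\top\dot b_1=\cos\gamma$, a parallel basis of this plane returns rotated by the angle $2\pi(1-\cos\gamma)\asymp R^2$.

Fix an interior point $z(0)$ of $\mathcal Z$ at which $\Omega_0$ is diagonal with distinct entries in the directions $b_1,b_2$. Let $\kappa=\sup_{\Theta(R,0)}(K_\varphi-1)$. We may assume $\kappa\le1$. In parallel bases, the level curve from $z(0)$ satisfies $\|\dot z\|\lesssim\sqrt\kappa R$. For small $R$, it therefore stays in $\mathcal Z$ throughout the loop.

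Injectivity of $\varphi(A(0),\cdot)$ forces the curve to return to its initial parameter. Thus $\Omega_0(2\pi)$ is the conjugate of $\Omega_0(0)$ by the rotation above, and
$$
R^2\lesssim\|\Omega_0(2\pi)-\Omega_0(0)\|\lesssim\sqrt\kappa\,R .
$$
This gives $\kappa\gtrsim R^2$. If $v=1$, then $u\ge2$, and the same argument applies with $(\mathcal S,\Omega)$ and $(\mathcal S^\perp,\Omega_0)$ interchanged. ∎

### S3.2 Proof of Lemma 3

Let $S$ be the tautological bundle over $G$, and let $\sim$ denote equality of virtual real bundles modulo trivial ones. The identities
$$
\operatorname{Sym}^2\mathbb R^r=\operatorname{Sym}^2S\oplus\operatorname{Sym}^2S^\perp\oplus(S\otimes S^\perp),\qquad (S\otimes S^\perp)\oplus(S\otimes S)=S^{\oplus r}
$$
give $V\sim(p-r)S+S\otimes S$.

Adding $u-2$ fixed axes embeds the manifold $Q_v$ of oriented planes in $\mathbb R^{v+2}$ into $G$. This manifold is the smooth complex projective quadric of dimension $v$. It is simply connected and has a cell decomposition with only even-dimensional cells and one top cell.

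The tautological plane bundle $L$ on $Q_v$ is a complex line bundle. Its Euler class $e$ is the hyperplane class up to sign, so $e^j\ne0$ rationally for $j\le v$. Also $e\ne0$ modulo $2$, because $Q_v$ contains a projective line.

On $Q_v$ we have $S=L\oplus\mathbb R^{u-2}$ and $L\otimes_{\mathbb R}L=L^2\oplus\mathbb R^2$, where $L^2=L\otimes_{\mathbb C}L$. With $k=p+u-v$, it follows that
$$
V|_{Q_v}\sim(k-4)L+L^2 .
$$
The total Pontryagin class is $(1+e^2)^{k-4}(1+4e^2)$. Consequently,
$$
\mathrm w_2=ke\pmod2,\qquad \mathrm p_1=ke^2,\qquad\text{and}\qquad \mathrm p_2=-6e^4\ \text{ if }k=0 .\tag{S3}
$$

A class that is nonzero on $Q_v$ is nonzero on $G$. Moreover, $G\setminus G_+$ is homeomorphic to $\mathbb R^{uv}$, so $H^j(G,G_+)=H_c^j(\mathbb R^{uv})=0$ for $j<uv$. Restriction from $G$ to $G_+$ is therefore injective in these degrees. By (S3), a nonzero class survives on $G_+$ in each of the following cases:

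- $k$ is odd;
- $k\ne0$ and $uv>4$;
- $k=0$ and $uv>8$.

In the last case, $v=u+p>u\ge2$ and $uv>8$ force $v\ge4$, so $e^4\ne0$.

The remaining cases are $u=v=2$ with $p$ even, and $p=v-u$ with $(u,v)=(2,3)$ or $(2,4)$. These are exactly the exceptional triples.

In an exceptional case, $G=Q_v$ with $v\le4$. Remove a point outside $G_+$. The resulting open set is homotopy equivalent to a complex with cells only in dimensions $0,2,4,6$. The bundle $V$ is oriented and has rank $N\ge14$. The obstructions to trivializing it thus lie in degrees $2,4,6$, with respective coefficient groups
$$
\pi_1SO(N)=\mathbb Z/2,\qquad\pi_3SO(N)=\mathbb Z,\qquad\pi_5SO(N)=0 .
$$
The first obstruction is $\mathrm w_2$, which vanishes because $k$ is even. If $v=2$, there are no further cells. If $v=3$ or $4$, then $k=0$. The degree-four obstruction $o$ satisfies $\mathrm p_1=\pm2o$ (Kervaire, 1959), and the cohomology is torsion-free, so $o=0$.

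Hence $V$ is trivial on this open set. Smooth approximation of a continuous frame gives a smooth trivialization. ∎

### S3.3 Proof of Lemma 4

We first prove a claim about matrices. It is related to the theorem of Katz et al. (2018) comparing path and Euclidean distances among matrices of positive determinant.

*Claim.* There is $C_1$ with the following property. Let $M,M'$ be $u\times u$ matrices with positive determinants, inverses of operator norm at most $1$, and $\|M-M'\|_{\rm op}\le4$. Then they are joined by a polygonal path of invertible matrices whose length and inverse norms are at most $C_1$.

Suppose the claim fails for pairs $(M_j,M_j')$ with $C_1=j$. Along a subsequence, $M_j^{-1}\to W$ and $E_j=M_j'-M_j\to E$. The matrices $I+M_j^{-1}E_j$ have positive determinants and bounded inverses $I-(M_j')^{-1}E_j$. Hence $\det(I+WE)>0$.

The open set $\{D:\det(I+WD)>0\}$ is connected. Indeed, reducing $W$ to $\operatorname{diag}(I_l,0)$ identifies it with the product of $GL^+(l)$ and a Euclidean space. Join $0$ to $E$ by a polygonal path in this set, and append the segment from $E$ to $E_j$. Along this path,
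$$
(M_j+D)^{-1}=(I+M_j^{-1}D)^{-1}M_j^{-1}
$$
is uniformly bounded for large $j$. The path lengths are also bounded. This contradiction proves the claim.

For $y\in G_+$, choose an oriented orthonormal basis $\Gamma_y$. Its top block has a polar decomposition $U\Lambda$ with $U\in SO(u)$ and $\Lambda\succeq0$. Replace this block by $U(\Lambda+\rho I)$, call the resulting matrix $Z_y$, and let $a(y)$ be its oriented span. The new top block has positive determinant and smallest singular value at least $\rho$.

The span map has bounded derivative near the compact set of orthonormal bases. Since $\|Z_y-\Gamma_y\|_{\rm op}=\rho$, property (i) follows.

If $d(y,y')\le2\rho$, multiply $\Gamma_{y'}$ and $Z_{y'}$ on the right by a common rotation so that $\|\Gamma_y-\Gamma_{y'}\|\le2\rho$. Then $\|Z_y-Z_{y'}\|_{\rm op}\le4\rho$. Apply the claim to the two top blocks divided by $\rho$, and interpolate the bottom blocks linearly.

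This gives a path from $Z_y$ to $Z_{y'}$ of length $O(\rho)$, so the path of spans also has length $O(\rho)$. Along it, the top block has an inverse of norm $O(1/\rho)$, and the bottom block has operator norm at most $1$. Hence $\sigma_1(A)=O(1/\rho)$, which proves (ii). ∎

### S3.4 Proof of Lemma 5

The variance ratio gives no control of the derivatives of the transition maps, so we use two results about continuous embeddings.

*Deformation of embeddings* (Edwards and Kirby, 1971, Theorem 5.1). Give the space of topological embeddings of an open ball into $\mathbb R^N$ the compact-open topology, where the ball has dimension $N$. On a neighborhood of the inclusion $\iota$, there is a jointly continuous deformation $\mathcal D_t$, $0\le t\le1$, through embeddings. It satisfies $\mathcal D_0(g)=g$ and $\mathcal D_t(\iota)=\iota$, and $\mathcal D_1(g)$ is the identity on the concentric closed ball of half the radius.

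*Topological invariance* (Thom, 1952; Kister, 1964; Novikov, 1965; see Ranicki and Weiss, 2010). Suppose a rank-$N$ vector bundle over a finite polyhedron $Y$ is trivial as a topological microbundle. This means that a neighborhood of its zero section is homeomorphic to a neighborhood of $Y\times\{0\}$ in $Y\times\mathbb R^N$, preserving fibers and zero sections. Then its Stiefel–Whitney and rational Pontryagin classes of positive degree vanish.

Suppose covers and fiber charts $f_1,\dots,f_m$ as in the lemma exist for a sequence of errors tending to zero. It suffices to deduce that $V|_{G_+}$ is trivial as a microbundle. We suppress the sequence index, on which the covers may also depend.

Call two sequences of fiber charts *equivalent* over given sets if they are eventually $(s,o(1))$-close there, for some fixed $s>0$. This relation is transitive after decreasing $s$. It is also symmetric, because Brouwer's theorem shows that the image of a continuous map moving points of the closed $s$-ball by at most $\epsilon$ contains the $(s-\epsilon)$-ball.

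We construct, by induction on $j$, fiber charts over $U_1\cup\dots\cup U_j$ that are equivalent to every $f_i$ wherever both are defined. For $j=1$, take $f_1$.

Suppose $f$ has been constructed over $U=U_1\cup\dots\cup U_{j-1}$. Choose an orthogonal trivialization of $V$ over $U_j$. For $y\in U\cap U_j$, the embeddings
$$
g_y=f_{j,y}^{-1}\circ f_y
$$
are defined on a ball of fixed radius $s$. They converge to $\iota$ along the sequence, uniformly in $y$. They also depend continuously on $y$, since a continuous injection of a compact space into a Hausdorff space is an embedding. Hence $\mathcal D_t(g_y)$ is eventually defined, and it converges to $\iota$ on the closed $s/2$-ball, uniformly in $y$ and $t$.

Choose a continuous $\chi:U\cup U_j\to[0,1]$ equal to $0$ near $U\setminus U_j$ and to $1$ near $U_j\setminus U$. On balls of radius $s/2$, define
$$
\tilde f_y=\begin{cases}f_y,&y\in U\setminus U_j,\\ f_{j,y}\circ\mathcal D_{\chi(y)}(g_y),&y\in U\cap U_j,\\ f_{j,y},&y\in U_j\setminus U.\end{cases}
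$$
The endpoint properties of $\mathcal D$ make $\tilde f$ continuous, and each $\tilde f_y$ is injective. The new chart is equivalent to $f_j$ over $U_j$ and to $f$ over $U$. Transitivity completes the induction.

After $m$ steps, any sufficiently late term of the sequence gives a fiber chart $f$ of positive radius over all of $G_+$. The map
$$
(y,x)\mapsto\big(y,\ f_y(x)-f_y(0)\big)
$$
embeds the corresponding disc bundle in $G_+\times\mathbb R^N$. The image of the open disc bundle is open: an embedding of a disc has degree $\pm1$ at each interior image point, and this degree is stable under small changes of the point and the map. Thus $V|_{G_+}$ is trivial as a microbundle. ∎

## S4 Proof of Theorem 2

Let $U_t$ be rotation of $\mathbb R^2$ by the angle $t\in[0,2\pi]$. Let $A(t)$ have upper left block $RU_t$ and zeros elsewhere. With $\tau=(1+R^2)^{-1/2}$, the matrix
$$
\Gamma(t)=C_{A(t)}\operatorname{diag}(\tau U_{-t},I_{u-2})
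$$
is an orthonormal basis whose bottom block is constant. Hence $\|\Delta\|\le\sqrt2\,\tau$ and $\|\Gamma^\top\dot\Gamma\|_{\rm op}=\tau^2$.

Write $F(A(t))=\Gamma(t)T(t)$. The top block of $F(A)$ is invertible for every $A$ in the contractible space $\mathbb R^{v\times u}$. The loop
$$
\operatorname{diag}(\tau U_{-t},I_{u-2})\,T(t)
$$
is therefore contractible in $GL(u)$. Its first factor is not contractible, so neither is $T$.

This forces $\int_0^{2\pi}\|\dot TT^{-1}\|_{\rm op}\,dt\ge\log2$. Otherwise, Grönwall's inequality would keep $T(t)T(0)^{-1}$ in the convex set $\{M:\|M-I\|_{\rm op}<1\}\subset GL(u)$. Since $B=\Gamma^\top\dot\Gamma+\dot TT^{-1}$ and $R\ge4$, there is a time at which
$$
\|B\|_{\rm op}\ge\frac{\log2}{2\pi}-\frac1{17}>\frac1{20}.
$$

At this time, choose an orthogonal $O_1$ with $\|B^\top O_1\eta\|_{\rm op}=\|B\|_{\rm op}\|\eta\|_{\rm op}$. Some rotation of $\theta$ has coordinates $(O_1\eta,O_1\Omega O_1^\top,\Omega_0)$ in the basis $\Gamma(t)$ and an orthonormal completion. At that parameter, (2) and (S2) give
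$$
\mathcal E_\varphi(\Delta)\ge\frac{\lambda_{\min}(\Sigma_X)\,\|\eta\|_{\rm op}^2}{400\,\lambda_{\max}(\Omega)}>0,\qquad \mathcal H(\Delta)\le C\tau^2,
$$
where $C$ depends only on $\theta$ and $\Sigma_X$. The conclusion follows from (3). ∎

## References

Amari, S. (1985). *Differential-Geometrical Methods in Statistics*. Springer.

Bindoff, A. D. (2026). A flat connection: the pooling factor and the geometry of centring in hierarchical MCMC. arXiv:2606.19655.

Chakraborty, S. and Su, Z. (2024). A comprehensive Bayesian framework for envelope models. *J. Amer. Statist. Assoc.* 119, 2129–2139.

Chen, Y. and Liu, S. (2025). Rotated mean-field variational inference and iterative Gaussianization. arXiv:2510.07732.

Choi, M. and Jeong, S. (2026). Asymptotically valid Laplace variational inference for Bayesian nonparametric clustering of marked point patterns. arXiv:2605.09562.

Cook, R. D., Forzani, L. and Su, Z. (2016). A note on fast envelope estimation. *J. Multivariate Anal.* 150, 42–54.

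Cook, R. D., Li, B. and Chiaromonte, F. (2010). Envelope models for parsimonious and efficient multivariate linear regression. *Statist. Sinica* 20, 927–960.

Cox, D. R. and Reid, N. (1987). Parameter orthogonality and approximate conditional inference. *J. R. Statist. Soc. B* 49, 1–39.

David, R. P. (2026). When geometry is not enough: expressivity limits of Fisher-metric Gaussian approximations. arXiv:2612.09160.

Edwards, R. D. and Kirby, R. C. (1971). Deformations of spaces of imbeddings. *Ann. of Math.* 93, 63–88.

Goplerud, M., Papaspiliopoulos, O. and Zanella, G. (2025). Partially factorized variational inference for high-dimensional mixed models. *Biometrika* 112.

Katz, K., Katz, M., Kerner, D. and Liokumovich, Y. (2018). Determinantal variety and normal embedding. *J. Topol. Anal.* 10, 27–34.

Kervaire, M. (1959). A note on obstructions and characteristic classes. *Amer. J. Math.* 81, 773–784.

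Khare, K., Pal, S. and Su, Z. (2017). A Bayesian approach for envelope models. *Ann. Statist.* 45, 196–222.

Kim, S., Lee, K. and Park, Y. (2026). Laplace variational inference for Bayesian envelope models. arXiv:2603.00927.

Kister, J. M. (1964). Microbundles are fibre bundles. *Ann. of Math.* 80, 190–199.

Novikov, S. P. (1965). Topological invariance of rational Pontrjagin classes. *Dokl. Akad. Nauk SSSR* 163, 298–300.

Plummer, S. (2026). Functional bias and tangent-space geometry in variational inference. arXiv:2603.08925.

Ranicki, A. and Weiss, M. (2010). On the construction and topological invariance of the Pontryagin classes. *Geom. Dedicata* 148, 309–343.

Singer, I. M. (1978). Some remarks on the Gribov ambiguity. *Comm. Math. Phys.* 60, 7–12.

Tan, L. S. L. (2021). Use of model reparametrization to improve variational Bayes. *J. R. Statist. Soc. B* 83, 30–57.

Thom, R. (1952). Espaces fibrés en sphères et carrés de Steenrod. *Ann. Sci. École Norm. Sup.* 69, 109–182.

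van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wang, Y. and Blei, D. M. (2019). Frequentist consistency of variational Bayes. *J. Amer. Statist. Assoc.* 114, 1147–1161.

Zhang, Y. and Yang, Y. (2024). Bayesian model selection via mean-field variational approximation. *J. R. Statist. Soc. B* 86, 742–770.
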